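\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A cubic regularization method with quadratic convergence for eigenvalues of every even order symmetric tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} In this paper, we show that an H- or Z-eigenpair of any even order symmetric tensor can be computed with global and quadratic convergence, without a nondegeneracy assumption. Chang and Zhu proved that the gradients produced by their adaptive cubic regularization method ACRCET tend to zero. We add a vanishing random linear term to the objective function, and we supplement the cubic steps with a search along curves that imitate the Puiseux expansion of the perturbed stationary points. For every tensor and every initial point, with probability one, the whole sequence converges to an eigenvector satisfying the second order necessary condition, the gradient norm converges Q-quadratically, and the work per iteration stays bounded. The eigenvector may be non-isolated and may have any \L{}ojasiewicz exponent. Thus, after a finite initial phase, accuracy $\epsilon$ costs $O(\log\log(1/\epsilon))$ operations, whereas the known bounds for regularization methods that cover all tensors are powers of $1/\epsilon$. An example shows that no implementation of the unmodified method has this property.

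\section{Introduction}

The spectral theory of tensors began with the work of Qi \cite{Qi} and Lim \cite{Lim}. Its applications include medical imaging, higher order Markov chains and spectral hypergraph theory. For an even order symmetric tensor, the H- and Z-eigenvectors are the stationary points of a rational function $f$ on the unit sphere, so they can be computed by optimization methods.

Cubic regularization \cite{NP,CGT} is one such method. Chang and Zhu \cite{CZ} combined it with the Cayley transform and a curvilinear search. Their main theorem states that the resulting algorithm ACRCET satisfies $\|\nabla f(\x_k)\|\to0$, with no rate and no claim that $\{\x_k\}$ converges. Cubic regularization on manifolds is known to reach $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations \cite{ABBC,ZZ}. For unconstrained problems with Lipschitz second and third derivatives, He and Zhang \cite{HZ} recently gave a second order method that needs $\widetilde O(\epsilon^{-4/3})$ evaluations.

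Faster rates have required assumptions on the limit point. Newton correction methods converge quadratically to nondegenerate tensor eigenpairs \cite{JWN}. Cubic regularization does so under an error bound \cite{YZS} or metric subregularity \cite{LMZ}. Under the \L{}ojasiewicz inequality $|f-f_*|^\theta\le C\|\nabla f\|$, its known rate is superlinear for $\theta<2/3$, linear for $\theta=2/3$, and a power of $1/k$ for $\theta>2/3$ \cite{ZWL}. Taylor models of order $p$ move this threshold to $p/(p+1)$ \cite{NN,QP}. No fixed $p$ covers all tensors, since $\theta$ can be arbitrarily close to $1$ already for tensors of order four.

Singular solutions have also been studied by algebraic methods. Elimination reaches accuracy $\epsilon$ for order $r$ and dimension $n$ in $r^{O(n)}\log\log(1/\epsilon)$ operations \cite{Renegar}. Deflation restores the local quadratic convergence of Newton's method by enlarging the system according to certain ranks at the solution \cite{LVZ,HW}. Homotopy methods for tensors follow exponentially many complex paths \cite{CHZ}, and a singular endpoint of a path can be estimated by the power series endgame of Morgan, Sommese and Wampler \cite{MSW}.

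In this paper, we modify ACRCET so that the conclusion $\|\nabla f(\x_k)\|\to0$ improves to
\[
\x_k\to\x_*\qquad\text{and}\qquad
\lim_{k\to\infty}\frac{\|\nabla f(\x_{k+1})\|}{\|\nabla f(\x_k)\|^2}<\infty
\]
for every tensor and every initial point, with probability one over a single random vector (Theorem \ref{main}). The method works in real arithmetic with $n\times n$ matrices and needs no information on the singularity. Each late iteration costs as much as $O(c_*^3)$ Newton steps. Here $c_*$ is a ramification index. It is always finite, it is at most the multiplicity of $\x_*$, and it can be exponentially smaller than that multiplicity. We also give a bound on the total work that does not involve any ramification index (Theorem \ref{total}). To our knowledge, no regularization method was known to converge even linearly on every tensor. Our bounds are for exact arithmetic, and the length of the initial phase depends on the tensor. So they improve the dependence on $\epsilon$ for each tensor, but they do not replace the uniform bounds of \cite{ABBC,ZZ,HZ}.

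The closest earlier idea is the endgame \cite{MSW}, from which we take the use of fractional power series with a trial ramification index. Extrapolation along a path of perturbed minimizers goes back to Fiacco and McCormick \cite{FM}, and fractional reparametrizations of central paths appear in \cite{SWM,BM}. Lemma \ref{puiseux} is an algebraic case of the Puiseux theorem with parameters, cf.\ \cite{Paw}. Our contribution is to use this expansion on a whole cone of perturbations. It shows that the perturbed Hessian has an inverse of size $O(1/\mu)$ for a perturbation of size $\mu$, however degenerate the tensor is, and that $\mu$ can be squared in one step without a corrector.

The rest of the paper is arranged as follows. Section 2 fixes the notation, Section 3 describes the method, and Section 4 proves its convergence. Section 5 explains how the search curves are computed and counts the operations. Section 6 contains examples, and Section 7 concludes.

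\section{Preliminary}

Let $r$ be even, let $n\ge2$, and let $\A$ be a real symmetric tensor of order $r$ and dimension $n$. The scalar $\A\x^r$ and the vector $\A\x^{r-1}$ are obtained by contracting $r$ and $r-1$ indices of $\A$ with $\x$. Norms are Euclidean norms or the induced operator norms. For $\x$ on the unit sphere $\Sp$, the matrix $P_\x=I-\x\x^T$ projects onto the tangent space $\x^\perp$.

\begin{Definition}[Eigenvalue and eigenvector]
Let $\B$ be a symmetric tensor with $\B\x^r>0$ for all real $\x\ne0$. If $\lambda\in\R$ and $\x\in\Sp$ satisfy $\A\x^{r-1}=\lambda\B\x^{r-1}$, we call $\lambda$ an eigenvalue and $\x$ an eigenvector. The choices $\B\x^r=\sum_ix_i^r$ and $\B\x^r=\|\x\|^r$ give the H- and Z-eigenpairs of \cite{Qi}.
\end{Definition}

We use three facts of real algebraic geometry \cite[Sections 2.8 and 9.6]{BCR}. A semialgebraic map does not increase dimension. A semialgebraic subset of $\R^m$ of dimension less than $m$ lies in the zero set of a nonzero polynomial. The critical values of a smooth semialgebraic map into $\R^m$ form a semialgebraic set of dimension less than $m$.

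\section{Computation of eigenvalues of tensors}

\subsection{The optimization model and its perturbation}

As in \cite{CZ}, we minimize $f(\x)=\A\x^r/\B\x^r$ on $\Sp$. Since
\[
\nabla f(\x)=\frac{r}{\B\x^r}\left(\A\x^{r-1}-f(\x)\B\x^{r-1}\right),
\]
a unit vector $\x$ is an eigenvector exactly when $\nabla f(\x)=0$, and then $f(\x)$ is its eigenvalue. We assume that $f$ is not constant, because otherwise every unit vector is an eigenvector. Note that $\x^T\nabla f(\x)=0$. Put $B(\x)=P_\x\nabla^2f(\x)P_\x$.

For $\bb\in\R^n$, the function $F_\bb(\x)=f(\x)-\bb^T\x$ has the following gradient and Hessian on the sphere:
\begin{equation}\label{GH}
G(\x,\bb)=\nabla f(\x)-\bb+(\bb^T\x)\x,\qquad H(\x,\bb)=B(\x)+(\bb^T\x)P_\x .
\end{equation}
For $\bv\in\x^\perp$ and $\dot\bb\in\R^n$, differentiation gives
\begin{equation}\label{DG}
P_\x\,DG(\x,\bb)[\bv,\dot\bb]=H(\x,\bb)\bv-P_\x\dot\bb .
\end{equation}

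Let $L\ge1$ bound the first three derivatives of $f$ on $\{\|\x\|\ge1/2\}$. It is finite by homogeneity. Both $G$ and $H$ are $1$-Lipschitz in $\bb$. If $\x,\y\in\Sp$, $\|\x-\y\|\le1$ and $\|\bb\|\le1$, then $\|P_\x-P_\y\|\le\|\x-\y\|$ yields
\begin{equation}\label{lip}
\begin{aligned}
\|G(\x,\bb)-G(\y,\bb)\|&\le2L\|\x-\y\|,\\
\|H(\x,\bb)-H(\y,\bb)\|&\le5L\|\x-\y\|.
\end{aligned}
\end{equation}

We fix a unit vector $\ba$, take $\bb=\mu\ba$, and drive $\mu$ to zero.

\begin{Definition}[Admissible point]
A point $\x\in\Sp$ is $\mu$-admissible if
\begin{equation}\label{adm}
\|G(\x,\mu\ba)\|\le\mu^2\qquad\text{and}\qquad H(\x,\mu\ba)\succeq-\mu^2I .
\end{equation}
\end{Definition}

\subsection{Adaptive cubic regularization steps}

A \emph{cubic step} is an iteration of ACRCET applied to $F_\bb$, with an exact subproblem solution and a lower bound on the regularization parameter. Its parameters satisfy $0<\eta_1\le\eta_2<1$, $0<\gamma_1<1<\gamma_2\le\gamma_3$ and $\sigma_0\ge\sigma_{\min}>0$. At $\x$, write $G=G(\x,\bb)$ and $H=H(\x,\bb)$, and let $\p$ be a global minimizer on $\x^\perp$ of
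\[
m(\p)=F_\bb(\x)+G^T\p+\tfrac12\p^TH\p+\tfrac13\sigma\|\p\|^3 .
\]
The Cayley transform gives the curve and the ratio
\[
\x^+(\alpha)=\frac{(4-\alpha^2\|\p\|^2)\x+4\alpha\p}{4+\alpha^2\|\p\|^2},\qquad
\rho(\alpha)=\frac{F_\bb(\x)-F_\bb(\x^+(\alpha))}{m(0)-m(\alpha\p)} .
\]
We move to $\x^+(\alpha)$ for the first $\alpha\in\{1,\gamma_1,\gamma_1^2,\dots\}$ with $\rho(\alpha)\ge\eta_1$. The next $\sigma$ is taken in $[\sigma_{\min},\sigma]$ if $\rho(1)>\eta_2$, in $[\sigma,\gamma_2\sigma]$ if $\eta_1\le\rho(1)\le\eta_2$, and in $[\gamma_2\sigma,\gamma_3\sigma]$ otherwise.

\subsection{Curvilinear search and parameter update}

Given $\x\in\Sp$ and $\mu\in(0,1/2]$, we try to reach a $\mu^2$-admissible point directly. Put
\[
\h=G(\x,\mu\ba),\qquad \bb(w)=w\mu\ba+w^3\h .
\]
Since $\h\in\x^\perp$, we have $G(\x,\bb(1))=0$ and $H(\x,\bb(1))=H(\x,\mu\ba)$. Suppose that this matrix is invertible on $\x^\perp$. By \eqref{DG} and the implicit function theorem, there is a unique continuous curve $\z(w)\in\Sp$, defined near $w=1$, with
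\begin{equation}\label{curve}
G(\z(w),\bb(w))=0,\qquad \z(1)=\x ,
\end{equation}
and this curve is analytic. We want its value at $w=\mu$. At a degenerate eigenvector it may have a branch point at $w=0$, so we change the variable before expanding it.

Let $J=\lfloor\frac14\ln(1/\mu)\rfloor$. For $1\le j\le J$, define
\begin{equation}\label{power}
w_j(\zeta)=(1-\zeta)^j,\qquad \zeta_j=1-\mu^{1/j},\qquad d_j=20j .
\end{equation}
For $j=J+1$, define
\begin{equation}\label{logc}
w_j(\zeta)=\mu^{\phi(\zeta)},\quad \phi(\zeta)=\frac{2\zeta}{3(1-\zeta)},\qquad \zeta_j=\frac35,\qquad d_j=40j .
\end{equation}
In both cases $w_j(0)=1$ and $w_j(\zeta_j)=\mu$. The \emph{trial point} $\y_j$ is obtained by taking the Taylor polynomial of degree $d_j$ of $\z(w_j(\zeta))$ at $\zeta=0$, evaluating it at $\zeta_j$, and normalizing. A zero value is discarded. The substitution \eqref{power} is the one behind Schr\"oder's iteration for a root of multiplicity $j$. The substitution \eqref{logc} is an instance of the classical summation of a series by conformal mapping, and it handles branch points whose order exceeds $J$.

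\begin{algorithm}[ht]
\caption{ACRCET with a Puiseux search}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\x_0\in\Sp$, $\mu_0\in(0,1/2]$ and the parameters of Section 3.2. Draw $\ba$ uniformly from $\Sp$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $\mu_{k+1}=\mu_k^2$ and $J_k=\lfloor\frac14\ln(1/\mu_k)\rfloor$.
\STATE If $H(\x_k,\mu_k\ba)$ is invertible on $\x_k^\perp$, compute the trial points $\y_1,\dots,\y_{J_k+1}$ of $(\x_k,\mu_k)$ one at a time. Stop at the first one that is $\mu_{k+1}$-admissible and satisfies $f(\y_j)\le f(\x_k)+3\mu_k$.
\IF{such a point is found}
\STATE Set $\x_{k+1}=\y_j$. \hfill [fast iteration]
\ELSE
\STATE Starting from $\x_k$ and $\sigma_0$, apply cubic steps to $F_{\mu_{k+1}\ba}$ until the current point is $\mu_{k+1}$-admissible. Call this point $\x_{k+1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

In this section we write $\g_k=\nabla f(\x_k)$. For $k\ge1$, admissibility forces $\|\g_k\|\le2\mu_k$. What has to be proved is that this accuracy is obtained with bounded work per iteration, and that the iterates converge. First we bound the number of cubic steps in one iteration. Then we describe the stationary points of the perturbed functions and show that all late iterations are fast.

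\begin{Lemma}\label{inner}
Let $\|\bb\|\le1$ and $0<\varepsilon\le1$. From any point of $\Sp$, at most $O(L^6\varepsilon^{-3})$ cubic steps lead to a point with $\|G\|\le\varepsilon$ and $H\succeq-\varepsilon I$. The implied constant depends only on the parameters of Section 3.2.
\end{Lemma}

\begin{proof}
By \cite[Theorem 3.1]{CGT}, a global minimizer of $m$ satisfies
\begin{equation}\label{opt}
(H+\sigma\|\p\|I)\p=-G,\qquad H+\sigma\|\p\|I\succeq0 .
\end{equation}
In particular $\p\ne0$ before termination. With $q=\p^T(H+\sigma\|\p\|I)\p\ge0$ and $0<\alpha\le1$,
\[
m(0)-m(\alpha\p)=\Big(\alpha-\frac{\alpha^2}2\Big)q+\Big(\frac{\alpha^2}2-\frac{\alpha^3}3\Big)\sigma\|\p\|^3\ge\frac{\alpha^2\sigma}{6}\|\p\|^3 .
\]
As a function of $s=\alpha\|\p\|$, the Cayley curve is $\x\cos\vartheta+(\p/\|\p\|)\sin\vartheta$ with $\vartheta=2\arctan(s/2)$. Its first three derivatives are bounded by an absolute constant. At $s=0$ its velocity is $\p/\|\p\|$ and its acceleration is $-\x$. Taylor's theorem therefore gives $F_\bb(\x^+(\alpha))-m(\alpha\p)\le\Lambda\alpha^3\|\p\|^3/6$ with $\Lambda=O(L)$, and so
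\[
1-\rho(\alpha)\le\Lambda\alpha/\sigma .
\]
It follows that $\sigma\le\max\{\sigma_0,\gamma_3\Lambda/(1-\eta_2)\}=O(L)$ throughout, and that the accepted step size is at least $\min\{1,\gamma_1(1-\eta_1)\sigma_{\min}/\Lambda\}$. Hence a step decreases $F_\bb$ by $\Omega(\|\p\|^3/L^2)$. Before termination, \eqref{opt} and $\|H\|\le2L$ give $\|\p\|=\Omega(\varepsilon/L)$. Since $F_\bb$ varies by $O(L)$ on $\Sp$, the bound follows.
\end{proof}

Thus Algorithm \ref{alg} is well defined, and $\x_k$ is $\mu_k$-admissible for all $k\ge1$. The next definition states what we need from $\ba$.

\begin{Definition}[Regular direction]\label{reg}
A unit vector $\ba$ is regular with radius $\delta\in(0,1/2]$ if $\nabla f(\ba)\ne0$ and there are finitely many positive integers $c_i$ and holomorphic maps
\[
\xi_i:\{(\bu,t)\in\mathbb C^n\times\mathbb C:\ \|\bu-\ba\|<\delta,\ |t|^{c_i}<\delta\}\to\mathbb C^n,\qquad \|\xi_i\|\le1/\delta,
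\]
with the following property. For real $\bu$ with $\|\bu-\ba\|<\delta$ and for $0<\mu<\delta$, the zeros of $G(\cdot,\mu\bu)$ on $\Sp$ are exactly the points $\xi_i(\bu,\mu^{1/c_i})$.
\end{Definition}

We call $\xi_i$ a \emph{branch}, $c_i$ its \emph{index}, and $\xi_i(\ba,0)$ its \emph{endpoint}. If $\xi_i$ depends on $t$ only through $t^p$ for a divisor $p>1$ of $c_i$, we use $t^p$ as the variable and $c_i/p$ as the index. So we may and do take each index to be minimal. The largest index is denoted by $\bar c$.

\begin{Lemma}\label{puiseux}
There is a nonzero homogeneous polynomial, depending on $\A$ and $\B$, such that every unit vector outside its zero set is regular. In particular, a uniformly random $\ba$ is regular with probability one.
\end{Lemma}

\begin{proof}
For $\x\in\Sp$, the equation $G(\x,\bb)=0$ holds if and only if $\bb=\Phi(\x,\lambda):=\nabla f(\x)+\lambda\x$ for some real $\lambda$, and then $\lambda=\bb^T\x$. Hence
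\[
Z=\{(\x,\bb)\in\Sp\times\R^n:G(\x,\bb)=0\}
\]
is semialgebraic of dimension at most $n$. For $\bv\in\x^\perp$, the vector $D\Phi[\bv,\dot\lambda]=\nabla^2f(\x)\bv+\lambda\bv+\dot\lambda\x$ has tangential part $H(\x,\bb)\bv$. So $D\Phi$ is invertible exactly when $H(\x,\bb)$ is invertible on $\x^\perp$. Let $Q_0(\bb)$ be a nonzero polynomial vanishing on the critical values of $\Phi$.

For $l=1,\dots,n$, the image of $Z$ under $(\x,\bb)\mapsto(\bb,x_l)$ has dimension at most $n$. It therefore lies in the zero set of a nonzero squarefree polynomial $Q_l(\bb,X)$. This polynomial has positive degree in $X$, because every $F_\bb$ has a stationary point on $\Sp$. Its leading coefficient and its discriminant with respect to $X$ are nonzero polynomials in $\bb$. Let $\Delta$ be the product of these $2n$ polynomials and $Q_0$. Let $\Delta_0$ be the nonzero homogeneous part of $\Delta$ of lowest degree, and let $d$ be that degree.

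Suppose that $\Delta_0(\ba)\ne0$. The polynomial $\mu^{-d}\Delta(\mu\bu)$ equals $\Delta_0(\ba)$ at $(\bu,\mu)=(\ba,0)$. So it has no zero in $U\times D$, where $U$ is some complex ball around $\ba$ and $D=\{|\mu|<\delta_1\}$ is some complex disc.

Consider first the convex set $W=(U\cap\R^n)\times(0,\delta_1)$. Over $W$ all zeros of $G(\cdot,\mu\bu)$ on $\Sp$ are nondegenerate. By the implicit function theorem and the compactness of $\Sp$, they form a finite covering of $W$. Hence they are given by finitely many continuous maps $X_i:W\to\Sp$.

Next, the complex roots of $Q_l(\mu\bu,\cdot)$ are simple and constant in number over $U\times(D\setminus\{0\})$, so they form a finite covering of this set. The fundamental group of the set is generated by one loop around $\mu=0$. Let $c$ be a common multiple of the orders of the $n$ permutations of roots induced by this loop. After the substitution $\mu=t^c$, all roots become single-valued holomorphic functions on $U\times\{0<|t|^c<\delta_1\}$. Since $W$ is connected, each coordinate of $X_i(\bu,t^c)$, for real $\bu$ and $t>0$, coincides with one of these functions. Thus $X_i(\bu,t^c)$ extends to a holomorphic map $\xi_i$ on that domain.

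The leading coefficient of $Q_l(\mu\bu,\cdot)$ divides $\Delta(\mu\bu)$. So it is a power of $\mu$ times a polynomial without zeros in $U\times D$. By Cauchy's bound on roots, the Laurent series of $\xi_i$ in $t$ has only finitely many negative powers. Its coefficients are holomorphic in $\bu$. For real $\bu$ and $t>0$ we have $\|\xi_i\|=1$. Hence the coefficients of the negative powers vanish on $U\cap\R^n$, and therefore on $U$. So $\xi_i$ is holomorphic across $t=0$, and it satisfies $\|\xi_i\|\le1/\delta$ on the domain of Definition \ref{reg} once $\delta$ is small.

Finally, as $f$ is not constant, some component of $(\B\x^r)\A\x^{r-1}-(\A\x^r)\B\x^{r-1}$ is a nonzero homogeneous polynomial. Its product with $\Delta_0$ has the stated property.
\end{proof}

In the remaining lemmas of this section, $\ba$ is regular with radius $\delta$, and
\[
\mu_*=\frac{\delta^3}{30L}.
\]

\begin{Lemma}\label{cond}
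Let $\xi$ be a branch of index $c$, let $\bu$ be real with $\|\bu-\ba\|\le\delta/2$, and let $0<\mu<\delta$. At $\x=\xi(\bu,\mu^{1/c})$, every eigenvalue $\nu$ of $H(\x,\mu\bu)$ on $\x^\perp$ satisfies $|\nu|\ge\delta^2\mu/2$.
\end{Lemma}

\begin{proof}
Let $\bv\in\x^\perp$ be a unit eigenvector for $\nu$. Let $\dot\x\in\x^\perp$ be the derivative of $\xi(\bu+s\bv,\mu^{1/c})$ at $s=0$. Cauchy's estimate on $|s|<\delta/2$ gives $\|\dot\x\|\le2/\delta^2$. Differentiating the equation $G=0$ and using \eqref{DG}, we get $H(\x,\mu\bu)\dot\x=\mu\bv$. Hence $\nu\,\bv^T\dot\x=\mu$, which proves the claim.
\end{proof}

An admissible point is an exact stationary point for a slightly different direction $\bu$. This places it on a branch and gives a formula for the search curve.

\begin{Lemma}\label{onbranch}
Let $\mu\le\mu_*$ and let $\x$ be $\mu$-admissible. Then $H(\x,\mu\ba)$ is positive definite on $\x^\perp$. There is a branch $\xi$, of some index $c$, such that the curve \eqref{curve} is given by
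\begin{equation}\label{formula}
\z(w)=\xi\big(\ba+w^2\h/\mu,\ (\mu w)^{1/c}\big).
\end{equation}
This formula continues the curve to all $w\in(0,1]$, and there
\begin{equation}\label{along}
G(\z(w),\bb(w))=0,\quad H(\z(w),\bb(w))\succeq0,\quad |f(\z(w))-f(\x)|\le2(\mu+\mu^2).
\end{equation}
\end{Lemma}

\begin{proof}
The vector $\bu=\ba+\h/\mu$ satisfies $\|\bu-\ba\|\le\mu<\delta/2$ and $G(\x,\mu\bu)=0$. Hence $\x=\xi(\bu,\mu^{1/c})$ for some branch $\xi$. By \eqref{adm}, the eigenvalues of $H(\x,\mu\bu)=H(\x,\mu\ba)$ are at least $-\mu^2>-\delta^2\mu/2$. So those on $\x^\perp$ are positive by Lemma \ref{cond}.

Since $\mu w(\ba+w^2\h/\mu)=\bb(w)$, the right side of \eqref{formula} solves \eqref{curve} for $w$ near $1$ and for all $w\in(0,1]$. By Lemma \ref{cond}, no tangential eigenvalue of $H(\z(w),\bb(w))$ vanishes for $w\in(0,1]$. By continuity they all remain positive.

Put $V(w)=f(\z(w))-\bb(w)^T\z(w)$. Stationarity gives $V'(w)=-\bb'(w)^T\z(w)$. Using $\|\bb(s)\|\le s\mu+s^3\mu^2$ and $\|\bb'(s)\|\le\mu+3s^2\mu^2$, we obtain
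\[
|f(\z(w))-f(\x)|\le\|\bb(1)\|+\|\bb(w)\|+\int_w^1\|\bb'(s)\|\,\mathrm ds\le2(\mu+\mu^2).\qedhere
\]
\end{proof}

\begin{Lemma}\label{jump}
In the setting of Lemma \ref{onbranch}, let $j=\min\{c,J+1\}$. Then the trial point $\y_j$ is $\mu^2$-admissible and $f(\y_j)\le f(\x)+3\mu$.
\end{Lemma}

\begin{proof}
For complex $w$ with $|w|\le\mu^{-1/3}$ we have
\begin{equation}\label{domain}
\|w^2\h/\mu\|\le\mu^{1/3}<\delta,\qquad |\mu w|\le\mu^{2/3}<\delta .
\end{equation}
Let $\tilde\y$ be the trial point before normalization. We claim that
\begin{equation}\label{err}
\|\tilde\y-\z(\mu)\|\le\frac{3\mu^5}{2\delta}.
\end{equation}

Suppose first that $j=c\le J$, and put $R=\mu^{-1/(3c)}$. The definition of $J$ gives $R\ge\exp(4/3)$. This implies $R-1\ge R^{3/4}>2$, because $R-1-R^{3/4}$ is increasing for $R\ge1$ and is positive at $\exp(4/3)$. By \eqref{formula},
\[
\z(w_c(\zeta))=\xi\big(\ba+(1-\zeta)^{2c}\h/\mu,\ \mu^{1/c}(1-\zeta)\big).
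\]
By \eqref{domain}, the right side is holomorphic and bounded by $1/\delta$ for $|\zeta|<R-1$. Since $0<\zeta_c<1$, Cauchy's estimates give
\[
\|\tilde\y-\z(\mu)\|\le\frac1\delta\sum_{i>20c}(R-1)^{-i}\le\frac{(R-1)^{-20c}}\delta\le\frac{R^{-15c}}\delta=\frac{\mu^5}\delta .
\]

Suppose next that $j=J+1$. On the unit disc, $\phi(\zeta)=\frac13\big(\frac{1+\zeta}{1-\zeta}-1\big)$ has real part greater than $-1/3$. Hence $|w_j(\zeta)|<\mu^{-1/3}$, and
\[
\z(w_j(\zeta))=\xi\big(\ba+\mu^{2\phi(\zeta)}\h/\mu,\ \mu^{(1+\phi(\zeta))/c}\big)
\]
is holomorphic and bounded by $1/\delta$ on that disc, whatever the value of $c$. As $d_j>10\ln(1/\mu)$ and $\ln(5/3)>1/2$,
\[
\|\tilde\y-\z(\mu)\|\le\frac1\delta\sum_{i>d_j}\Big(\frac35\Big)^i=\frac3{2\delta}\Big(\frac35\Big)^{d_j}\le\frac{3\mu^5}{2\delta}.
\]
This proves \eqref{err}.

In particular $\tilde\y\ne0$. Normalization at most doubles the distance to the unit vector $\z(\mu)$, so
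\[
\|\y_j-\z(\mu)\|\le\frac{3\mu^5}\delta\le\frac{\mu^4}{10L}.
\]
Moreover, $\|\bb(\mu)-\mu^2\ba\|=\mu^3\|\h\|\le\mu^5$. From \eqref{lip}, \eqref{along} and $\mu\le1/30$ we conclude that
\begin{align*}
\|G(\y_j,\mu^2\ba)\|&\le\mu^5+\mu^4/5\le\mu^4,\\
H(\y_j,\mu^2\ba)&\succeq-(\mu^5+\mu^4/2)I\succeq-\mu^4I,\\
f(\y_j)-f(\x)&\le2(\mu+\mu^2)+\mu^4/10\le3\mu .\qedhere
\end{align*}
\end{proof}

We can now bound the initial phase. We have not tried to optimize the exponents.

\begin{Theorem}\label{finite}
Let $\ba$ be regular with radius $\delta$, and let $\x_0\in\Sp$ be arbitrary. Every iteration $k\ge1$ with $\mu_k\le\mu_*$ is fast and examines at most $\min\{\bar c,J_k+1\}$ trial points. The entire infinite run contains at most $O(L^{18}\delta^{-36})$ cubic steps, where the implied constant depends only on $\mu_0$ and the parameters of Section 3.2.
\end{Theorem}

\begin{proof}
The first statement follows from Lemmas \ref{onbranch} and \ref{jump}. So cubic steps occur only if $k=0$ or $\mu_k>\mu_*$. By Lemma \ref{inner} with $\varepsilon=\mu_k^4$, iteration $k$ contains $O(L^6\mu_k^{-12})$ of them. Since $\mu_{k+1}\le\mu_k/2$, the total is $O(L^6(\mu_0^{-12}+\mu_*^{-12}))$.
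\end{proof}

The following theorem is our main result.

\begin{Theorem}\label{main}
Let $\A$ be any even order symmetric tensor with $f$ not constant, and let $\x_0\in\Sp$ be arbitrary. For every regular $\ba$, and hence with probability one, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] The whole sequence $\{\x_k\}$ converges to an eigenvector $\x_*$ with $B(\x_*)\succeq0$. Its eigenvalue satisfies $\lambda_*=f(\x_*)\le f(\x_0)+6\mu_0$.
\item[(ii)] The gradient norm converges to zero Q-quadratically:
\[
\lim_{k\to\infty}\frac{\|\g_{k+1}\|}{\|\g_k\|^2}=\frac1{\|P_{\x_*}\ba\|}<\infty .
\]
\item[(iii)] Let $c_*$ be the largest index of a branch with endpoint $\x_*$. There is a constant $C$ such that, for all large $k$,
\[
\|\x_k-\x_*\|\le C\mu_0^{2^k/c_*},\qquad |f(\x_k)-\lambda_*|\le3\mu_0^{2^k}.
\]
\item[(iv)] For all large $k$, iteration $k$ is fast and examines at most $c_*$ trial points, each obtained from a polynomial of degree at most $20c_*$.
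\end{enumerate}
\end{Theorem}

\begin{proof}
In this proof the implied constants are independent of $k$. Let $k\ge1$ be so large that $\mu=\mu_k\le\mu_*$ and $J_k\ge\bar c$. Let $\xi$ be the branch given by Lemma \ref{onbranch} for $\x_k$, with index $c$ and endpoint $\mathbf q_k$. By Lemma \ref{jump}, we have $\x_{k+1}=\y_j$ for some $j\le c\le J_k$. On $|\zeta|\le1/2$, formula \eqref{formula} reads
\[
\z(w_j(\zeta))=\xi\big(\ba+(1-\zeta)^{2j}\h/\mu,\ \mu^{1/c}(1-\zeta)^{j/c}\big).
\]
The argument of $\xi$ is within $O(\mu^{1/c})$ of $(\ba,0)$, and there are finitely many branches. So this holomorphic function equals $\mathbf q_k+O(\mu^{1/c})$ uniformly on the disc. By Cauchy's estimates, its Taylor coefficients of degrees $1,\dots,20\bar c$ are $O(\mu^{1/c})$. Consequently,
\begin{equation}\label{close}
\|\x_k-\mathbf q_k\|=O(\mu_k^{1/c}),\qquad \|\x_{k+1}-\x_k\|=O(\mu_k^{1/\bar c}).
\end{equation}
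As $\mu_k=\mu_0^{2^k}$, the steps are summable and $\x_k$ converges to some $\x_*\in\Sp$. Passing to the limit in \eqref{adm} gives $\nabla f(\x_*)=0$ and $B(\x_*)\succeq0$.

A fast iteration increases $f$ by at most $3\mu_k$. Any other iteration does not increase $F_{\mu_{k+1}\ba}$, so it increases $f$ by at most $2\mu_{k+1}\le3\mu_k$. Since $\sum_k\mu_k\le2\mu_0$, part (i) follows.

By \eqref{adm}, $\|\g_k-\mu_kP_{\x_k}\ba\|\le\mu_k^2$. Hence $\|\g_k\|/\mu_k\to\|P_{\x_*}\ba\|$. This limit is positive, because $\pm\x_*$ are eigenvectors and $\ba$ is not. Together with $\mu_{k+1}=\mu_k^2$, this proves (ii).

There are finitely many endpoints, and $\mathbf q_k\to\x_*$ by \eqref{close}. So $\mathbf q_k=\x_*$ and $c\le c_*$ for all large $k$. This gives (iv) and, by \eqref{close}, the first estimate in (iii). Finally, $\z(w)\to\mathbf q_k=\x_*$ as $w\to0$, so the second estimate follows from \eqref{along}.
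\end{proof}

\section{Fast computation of the search curves}

\subsection{Calculation of the Taylor coefficients}

The branches appear only in the analysis. The algorithm needs only the Taylor coefficients of $\z(w_j(\zeta))=\sum_i\z_i\zeta^i$, and these are found by solving linear systems with one fixed matrix.

We have $\z_0=\x$. Suppose that $\z_0,\dots,\z_{i-1}$ are known, and write $\z_i=\beta_i\x+\bv_i$ with $\bv_i\in\x^\perp$. The coefficient of $\zeta^i$ in $\z^T\z=1$ gives
\[
\beta_i=-\frac12\sum_{l=1}^{i-1}\z_l^T\z_{i-l}.
\]
Extend $G$ off the sphere by formula \eqref{GH}, and let $\mathbf s_i$ be the coefficient of $\zeta^i$ in
\[
G\Big(\sum_{l<i}\z_l\zeta^l+\beta_i\x\zeta^i,\ \bb(w_j(\zeta))\Big).
\]
By \eqref{DG} and \eqref{curve},
\begin{equation}\label{rec}
\big(H(\x,\mu\ba)+\x\x^T\big)\bv_i=-P_\x\mathbf s_i .
\end{equation}

Let $N\ge n$ be the length of a straight-line program that evaluates $f$ and $\nabla f$ and divides only by $\B\x^r$. For H- and Z-eigenvalues of the adjacency, Laplacian or signless Laplacian tensor of an $r$-uniform hypergraph with edge set $E$, one can take $N=O(r|E|+rn)$. We run this program on power series and store the intermediate coefficients, as is standard in algorithmic differentiation \cite[Chapter 13]{GW}. The $i$th coefficient of a product or quotient takes $O(i)$ operations. So $\mathbf s_i$ costs $O(iN)$ operations, and so does the update of the stored coefficients once $\bv_i$ is known. After one factorization of the matrix in \eqref{rec}, a trial point of degree $d$ therefore costs $O(d^2N+dn^2)$ operations. We count a scalar root or logarithm as one operation.

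\subsection{The total work}

Put $T=nN+n^3$, which is the order of the cost of a Newton step with a dense Hessian. Testing \eqref{adm} costs $O(T)$ operations. Apart from cubic steps, an iteration that examines at most $q$ trial points thus costs $O(q^3T)$ operations. By Theorem \ref{main}(iv), every late iteration costs $O(c_*^3T)$. The next theorem gives a bound that holds from the start.

\begin{Theorem}\label{total}
Let $\ba$ be regular with radius $\delta$, and let $0<\epsilon\le1/16$. From any $\x_0$, Algorithm \ref{alg} reaches a point with $\|\g_k\|\le\epsilon$ and $B(\x_k)\succeq-\epsilon I$ using $O(L^{18}\delta^{-36})$ cubic steps and
\[
O\Big(T\Big[\ln^3\frac L\delta+\min\Big\{\bar c^{\,3}\ln\ln\frac1\epsilon,\ \ln^3\frac1\epsilon\Big\}\Big]\Big)
\]
further operations. The implied constants depend only on $\mu_0$ and the parameters of Section 3.2.
\end{Theorem}

\begin{proof}
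By \eqref{adm}, it suffices to reach the first $K\ge1$ with $\mu_K\le\epsilon/2$, and $K=O(\ln\ln(1/\epsilon))$. The cubic steps are counted in Theorem \ref{finite}. The remaining cost of iteration $k$ is $O(T\ln^3(1/\mu_k))$, and this bound grows geometrically in $k$. Its sum over $k<K$ is $O(T\ln^3(1/\epsilon))$. Its sum over the iterations with $k=0$ or $\mu_k>\mu_*$ is $O(T\ln^3(L/\delta))$. Each of the other iterations costs $O(\bar c^{\,3}T)$ by Theorem \ref{finite}.
\end{proof}

The index $c_*$ is finite for every tensor. At an isolated solution it is bounded by a familiar invariant.

\begin{Proposition}
Suppose that $\x_*$ is an isolated critical point of $f$ on the complex quadric $\x^T\x=1$, with multiplicity (Milnor number) $M$. Then $c_*\le M$. In particular, $c_*=1$ if $B(\x_*)$ is invertible on $\x_*^\perp$.
\end{Proposition}

\begin{proof}
Let $\xi$ be a branch of index $c$ with endpoint $\x_*$. The identities $\xi^T\xi=1$ and $G(\xi(\bu,t),t^c\bu)=0$ persist for complex $(\bu,t)$ near $(\ba,0)$. Since $c$ is minimal, the $c$ maps $\xi(\bu,\omega t)$ with $\omega^c=1$ are pairwise different. So they take $c$ distinct values at some points $(\bu,t)$ arbitrarily close to $(\ba,0)$. These values are critical points of $F_{t^c\bu}$ near $\x_*$. A small holomorphic perturbation splits a critical point of multiplicity $M$ into at most $M$ critical points, so $c\le M$.
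\end{proof}

\section{Examples}

The following examples are analytic. We report no numerical experiments.

\medskip
\noindent\textbf{Example 1 (The unmodified method).} Take $\A\x^4=3x_1^4+2x_1^2x_2^2+x_2^4$, which is the tensor of \cite[Example 1]{CZ} with parameter $1/3$, and consider Z-eigenvalues. With $\x=(\sin\vartheta,\cos\vartheta)^T$ we have $f=1+2\sin^4\vartheta$. For $0<\vartheta\le1/4$, both $f'$ and $f''$ are positive. Every trial step allowed by ACRCET decreases the cubic model. So its tangential component $p$ satisfies $f'p+\frac12f''p^2+\frac13\sigma|p|^3\le0$, whence
\[
0\le-p\le\frac{2f'}{f''}=\frac{2\tan\vartheta}{3-\tan^2\vartheta}\le\frac34\vartheta .
\]
The Cayley transform changes $\vartheta$ by at most $|p|$, in the direction of $p$. If $0<\vartheta_0\le1/4$, it follows that $\vartheta_k/4\le\vartheta_{k+1}\le\vartheta_k$ and $\|\g_k\|=\Omega(64^{-k})$. Thus ACRCET is not superlinearly convergent here, whatever subproblem solver and parameters $\sigma_k\ge0$ are used.

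If $\sigma_k\ge\sigma_{\min}>0$, then also $p^2\le24\vartheta_k^3/\sigma_{\min}$. In that case $\vartheta_{k+1}^{-1/2}-\vartheta_k^{-1/2}$ is bounded, and $\|\g_k\|=\Omega(k^{-6})$. A modification of the method is therefore necessary for Theorem \ref{main}.

\medskip
\noindent\textbf{Example 2 (Diagonal tensors).} Let $\A\x^r=\sum_i\kappa_ix_i^r$ with $r\ge4$ and $\kappa_1<\kappa_i$ for $i\ge2$. The smallest H-eigenvalue is $\kappa_1$. Its eigenvector $\mathbf e_1$ has $B(\mathbf e_1)=0$ and multiplicity $(r-1)^{n-1}$. Near $\mathbf e_1$, the equation $G(\x,\mu\bu)=0$ reads
\[
\frac{r(\kappa_i-f(\x))}{\B\x^r}\,x_i^{r-1}=\mu\big(u_i-(\bu^T\x)x_i\big),\qquad i=2,\dots,n .
\]
Put $\mu=t^{r-1}$ and $x_i=ty_i$, and divide by $t^{r-1}$. At $t=0$ the system becomes $r(\kappa_i-\kappa_1)y_i^{r-1}=u_i$. If no $u_i$ vanishes, it has a unique real solution, which is nonsingular. By the implicit function theorem, $c_*=r-1$ at $\mathbf e_1$ for almost every $\ba$. So a late iteration costs $O(r^3T)$ operations, although the multiplicity is exponential in $n$.

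\medskip
\noindent\textbf{Example 3 (A curved valley).} Homogenizing a classical example on \L{}ojasiewicz exponents gives
\[
\A\x^4=\sum_{i=1}^{n-2}(x_nx_{i+1}-x_i^2)^2+x_{n-1}^4 .
\]
The smallest Z-eigenvalue is $0$, and it is attained only at $\pm\mathbf e_n$. Along the curve $(s,s^2,s^4,\dots,s^{2^{n-2}},1)$, the function $f$ vanishes to order $2^n$. An exponent $\theta$ at a minimizer implies growth of order $1/(1-\theta)$ in the distance to the set of minimizers, so $\theta\ge1-2^{-n}$. For any fixed model order and large $n$, the rates of \cite{ZWL,NN} are therefore only sublinear. Theorem \ref{main} gives quadratic convergence for every $n$.

\section{Conclusion}

We have strengthened the global convergence theorem of \cite{CZ} to convergence of the whole sequence at a quadratic rate, with bounded work per iteration, for every even order symmetric tensor. The two changes to the method are a vanishing random linear term and a search along reparametrized Taylor curves. As with ACRCET, the limit is an eigenpair but need not be an extreme one. Useful lower bounds on the radius $\delta$ for hypergraph tensors, and the behavior of the search in floating point arithmetic, remain to be studied.

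\begin{thebibliography}{99}

\bibitem{ABBC} N. Agarwal, N. Boumal, B. Bullins and C. Cartis. Adaptive regularization with cubics on manifolds. \emph{Math. Program.}, 188, 2021.

\bibitem{BM} S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. \emph{Adv. in Appl. Math.}, 156, 2024.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. \emph{Math. Program.}, 127, 2011.

\bibitem{CZ} J. Chang and Z. Zhu. An adaptive cubic regularization method for computing extreme eigenvalues of tensors. arXiv:2209.04971, 2022.

\bibitem{CHZ} L. Chen, L. Han and L. Zhou. Computing tensor eigenvalues via homotopy methods. \emph{SIAM J. Matrix Anal. Appl.}, 37, 2016.

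\bibitem{FM} A. V. Fiacco and G. P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.

\bibitem{GW} A. Griewank and A. Walther. \emph{Evaluating Derivatives}, second edition. SIAM, 2008.

\bibitem{HW} J. D. Hauenstein and C. W. Wampler. Isosingular sets and deflation. \emph{Found. Comput. Math.}, 13, 2013.

\bibitem{HZ} C. He and S. Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.

\bibitem{JWN} A. Jaffe, R. Weiss and B. Nadler. Newton correction methods for computing real eigenpairs of symmetric tensors. \emph{SIAM J. Matrix Anal. Appl.}, 39, 2018.

\bibitem{LVZ} A. Leykin, J. Verschelde and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoret. Comput. Sci.}, 359, 2006.

\bibitem{LMZ} G. Li, B. Mordukhovich and J. Zhu. Generalized metric subregularity with applications to high-order regularized Newton methods. arXiv:2406.13207, 2024.

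\bibitem{Lim} L.-H. Lim. Singular values and eigenvalues of tensors: a variational approach. In \emph{Proc. IEEE CAMSAP}, 2005.

\bibitem{MSW} A. P. Morgan, A. J. Sommese and C. W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems. \emph{Numer. Math.}, 63, 1992.

\bibitem{NN} Y. Nabou and I. Necoara. Efficiency of higher-order algorithms for minimizing composite functions. arXiv:2203.13367, 2022.

\bibitem{NP} Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.

\bibitem{Paw} W. Paw\l{}ucki. Le th\'eor\`eme de Puiseux pour une application sous-analytique. \emph{Bull. Polish Acad. Sci. Math.}, 32, 1984.

\bibitem{Qi} L. Qi. Eigenvalues of a real supersymmetric tensor. \emph{J. Symbolic Comput.}, 40, 2005.

\bibitem{QP} Y. Qian and S. Pan. A superlinear convergence framework for Kurdyka--\L{}ojasiewicz optimization. arXiv:2210.12449, 2022.

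\bibitem{Renegar} J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. \emph{SIAM J. Comput.}, 21, 1992.

\bibitem{SWM} J. Stoer, M. Wechs and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. \emph{Math. Oper. Res.}, 23, 1998.

\bibitem{YZS} M.-C. Yue, Z. Zhou and A. M.-C. So. On the quadratic convergence of the cubic regularization method under a local error bound condition. \emph{SIAM J. Optim.}, 29, 2019.

\bibitem{ZZ} J. Zhang and S. Zhang. A cubic regularized Newton's method over Riemannian manifolds. arXiv:1805.05565, 2018.

\bibitem{ZWL} Y. Zhou, Z. Wang and Y. Liang. Convergence of cubic regularization for nonconvex optimization under K\L{} property. arXiv:1808.07382, 2018.

\end{thebibliography}

\end{document}
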